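# ON THE EXACT RATE OF ALTERNATING MINIMIZATION UNDER BOUNDED COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic exact minimization of a convex function over $p$ blocks of variables when only the interaction between different blocks is bounded. No Lipschitz constant is available within any block. For two blocks we prove an $O(1/k)$ rate that depends on the coupling constant alone. For general $p$ the worst-case rate is exactly of order $k^{-1/\nu}$, where $\nu$ is the largest integer whose Farey sequence has at most $p$ terms. Thus the rate is $k^{-1/2}$ for three or four blocks, and $\nu\sim\pi\sqrt{p/3}$ for large $p$. Under strong convexity, the condition number enters with the exact power $2\nu/(\nu+1)$. Choosing the blocks at random restores the rate $O(1/k)$ for every $p$.

**Key words.** alternating minimization, block coordinate descent, rate of convergence, lower bounds, Farey sequence

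**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

The alternating minimization method minimizes a function exactly over one block of variables at a time, in a cyclic order. For a smooth convex function of two blocks, Beck and Tetruashvili [2] bounded the error after $k$ cycles by $2\min\{L_1,L_2\}R^2/(k-1)$. Here $L_i$ is the Lipschitz constant of the $i$th partial gradient within its own block, and $R$ is the radius of the initial level set. They also obtained a linear rate under strong convexity. Beck [1] allowed separable nonsmooth terms, and Both [5] and Tupitsa et al. [16] gave estimates to which both constants contribute. For any number of blocks, Hong et al. [8] proved an $O(1/k)$ rate in terms of the Lipschitz constant of the whole gradient; see also Sun and Hong [13]. Diakonikolas and Orecchia [6] removed the constant of the least smooth block by randomizing over the others. Kamri et al. [9] computed worst-case bounds numerically.

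The estimate of [2] ignores the larger of the two block Lipschitz constants. It is natural to ask why it should need the smaller one. The method solves each subproblem exactly, however badly the function behaves within the block, and without interaction between the blocks it terminates in one cycle. This suggests a rate that depends only on a bound $M$ on the *mixed* second derivatives. Such bounds are classical under diagonal dominance, where they make the iteration a contraction [3]. They have also been used recently to predict the performance of block methods [17]. The composite models of [1, 8, 15] discard a separable summand, but need smoothness of what remains. We know of no rate for a general convex function in terms of $M$ alone.

This paper determines that rate for every number $p$ of blocks. Let $\nu$ be the largest integer such that at most $p$ reduced fractions in $[0,1]$ have denominator at most $\nu$. Up to factors depending only on $p$, the worst-case error after $k$ cycles is

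$$
MR^2\,k^{-1/\nu}.
$$

The block Lipschitz constants can therefore be dropped from an $O(1/k)$ estimate when there are two blocks, and in no other case. The lower bounds hold for infinitely differentiable functions whose subproblems have unique solutions.

Section 2 describes the model. Section 3 treats two blocks, with small explicit constants. Section 4 proves the upper bounds for general $p$ and compares them with random selection of the blocks. Section 5 constructs functions that attain these bounds.

All norms are Euclidean or the induced operator norms, unless marked by a subscript. The number of elements of a finite set $S$ is $|S|$.

## 2. Problem formulation and basic setting.

Consider the problem $\min\{f(x):x\in\mathbb R^n\}$, where $f:\mathbb R^n\to\mathbb R$ is convex. As in [2, 10], we split $x$ into blocks $x(1),\dots,x(p)$, $p\ge2$, and write $x=\sum_iU_ix(i)$, where $(U_1,\dots,U_p)$ is the identity matrix. We make two assumptions.

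- The function $f$ has a *coupling constant* $M>0$. That is, for all $i\ne l$ and all $x,h,h'$,
$$
|f(x+U_ih+U_lh')-f(x+U_ih)-f(x+U_lh')+f(x)|\le M\|h\|\,\|h'\|. \tag{2.1}
$$
- The starting point $x_0$ is not optimal, and the set $\{x:f(x)\le f(x_0)\}$ is compact.

The optimal set and value are $X^*$ and $f^*$, and

$$
R=R(x_0)=\max\{\|x-x^*\|:\ f(x)\le f(x_0),\ x^*\in X^*\}.
$$

We write $M(f)$ for the infimum of the constants in (2.1). For a twice continuously differentiable $f$, it is the supremum of the norms of the off-diagonal blocks of $\nabla^2f$. If block Lipschitz constants $L_i$ exist, then $M(f)\le\max_{i\ne l}\sqrt{L_iL_l}$. Differentiability is not assumed.

*Example* 2.1. The quadratic penalty for a shared resource constraint $\sum_ig_i(x(i))\le0$ leads to

$$
f(x)=\sum_{i=1}^p h_i(x(i))+\frac12\Big\|\Big[\sum_{i=1}^p g_i(x(i))\Big]_+\Big\|^2 .
$$

Suppose that the $h_i$ and the components of the $g_i$ are convex, and that each $g_i$ is $G$-Lipschitz. Then $M(f)\le G^2$, since $\frac12\|[\,\cdot\,]_+\|^2$ has a 1-Lipschitz gradient. Such an $f$ need not be the sum of a differentiable and a separable function. For instance, the jump in the slope of $(|y|+|z|)^2$ across $y=0$ depends on $z$.

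> **The alternating minimization method.**
>
> **Initialization:** $x_0\in\mathbb R^n$.
>
> **General step ($k=0,1,\dots$):** Put $x_k^0=x_k$. For $i=1,\dots,p$, let $x_k^i$ be any minimizer of $f$ over the points $x_k^{i-1}+U_ih$. Put $x_{k+1}=x_k^p$.

We abbreviate $\Delta_k=f(x_k)-f^*$ and $\|u\|_*=\sum_i\|u(i)\|$. Condition (2.1) extends to groups of blocks.

LEMMA 2.1. *If no block is nonzero in both $u$ and $u'$, then*

$$
|f(x+u+u')-f(x+u)-f(x+u')+f(x)|\le M\|u\|_*\|u'\|_*. \tag{2.2}
$$

*Moreover, for every $u$,*

$$
\Big|f(x+u)-f(x)-\sum_{i=1}^p\big(f(x+U_iu(i))-f(x)\big)\Big|\le\frac p2M\|u\|^2. \tag{2.3}
$$

*Proof.* Add the blocks of $u$ and $u'$ one at a time. The difference in (2.2) becomes a sum of differences of the form (2.1), one for each pair of blocks. Similarly, the left side of (2.3) is at most $M\sum_{i<l}\|u(i)\|\|u(l)\|$. ∎

The *Farey sequence* $\mathcal F_q$ lists in increasing order the reduced fractions in $[0,1]$ with denominator at most $q$. It is symmetric about $1/2$, and $|\mathcal F_q|\sim3q^2/\pi^2$ [7, section 18.5]. Two fractions $a'/a$ and $b'/b$ are called *neighbors* if $|a'b-ab'|=1$. We recall a classical fact [7, Chapter III].

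LEMMA 2.2. *If $a'/a$ and $b'/b$ are neighbors, then their mediant $(a'+b')/(a+b)$ is reduced, lies between them, and is a neighbor of both. Every fraction strictly between them has denominator at least $a+b$.*

In particular, two neighbors in $\mathcal F_q$ are consecutive terms if and only if $a+b>q$. The rates in this paper are governed by

$$
\nu=\nu(p)=\max\{q:\ |\mathcal F_q|\le p\}\sim\pi\sqrt{p/3}. \tag{2.4}
$$

TABLE 2.1. *The first values of $\nu$.*

| $p$ | 2 | 3–4 | 5–6 | 7–10 | 11–12 | 13–18 | 19–22 |
|---|---|---|---|---|---|---|---|
| $\nu$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

## 3. The case of two blocks.

Let $p=2$ and write $x=(y;z)$. The analysis takes place in the rectangle with opposite corners at the current point and at a minimizer.

LEMMA 3.1. *Let $f$ be strongly convex with parameter $\sigma\ge0$. Let $z$ minimize $f(y;\cdot)$, let $(y^*;z^*)\in X^*$, and put*

$$
Y=\|y-y^*\|,\qquad Z=\|z-z^*\|,\qquad\varphi(\lambda)=f(y+\lambda(y^*-y);z)-f^*.
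$$

*Then for every $\lambda\in[0,1)$,*

$$
\varphi(\lambda)\le(1-\lambda)\varphi(0)+MYZ\big[\lambda+(1-\lambda)\ln(1-\lambda)\big]-\frac{\sigma\lambda}2\big[(1-\lambda)Y^2+Z^2\big]. \tag{3.1}
$$

*Proof.* Let $F(\lambda,\mu)=f(y+\lambda(y^*-y);z+\mu(z^*-z))-f^*$. For $\mu\in(0,1)$ put $\lambda'=\lambda+\mu(1-\lambda)$. Convexity on the segment from $(\lambda,0)$ to $(1,1)$ gives

$$
F(\lambda',\mu)\le(1-\mu)\varphi(\lambda)-\frac\sigma2\mu(1-\mu)\big[(1-\lambda)^2Y^2+Z^2\big].
$$

Since $F(0,\mu)\ge F(0,0)$, condition (2.1) gives $F(\lambda',\mu)\ge\varphi(\lambda')-MYZ\lambda'\mu$. Combine the two inequalities, divide by $\mu$, and let $\mu\downarrow0$. The right derivative of $\varphi$ satisfies

$$
(1-\lambda)\varphi'_+(\lambda)+\varphi(\lambda)\le MYZ\lambda-\frac\sigma2\big[(1-\lambda)^2Y^2+Z^2\big].
$$

The left side is $(1-\lambda)^2$ times the right derivative of the locally Lipschitz function $\varphi(\lambda)/(1-\lambda)$. Integration yields (3.1). ∎

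THEOREM 3.2 (two blocks). *If $p=2$, then*

$$
f(x_k)-f^*\le\frac{MR^2}{2k},\qquad k=1,2,\dots. \tag{3.2}
$$

*If $f$ is also strongly convex with parameter $\sigma>0$, then*

$$
f(x_k)-f^*\le\Big(\frac M{M+2\sigma}\Big)^{2k-1}(f(x_0)-f^*),\qquad k=1,2,\dots. \tag{3.3}
$$

*Proof.* Lemma 3.1, possibly with the blocks exchanged, applies to every block minimization except the first. Let $\Delta$ and $\Delta^+$ be the errors before and after one of them. Then $\Delta=\varphi(0)$ and $\Delta^+\le\varphi(\lambda)$.

Put $K=MR^2/2\ge MYZ$. The choice $1-\lambda=e^{-\Delta/K}$ gives $\Delta^+\le K(1-e^{-\Delta/K})$. In particular $\Delta_1\le K$. Since $1/(1-e^{-t})\ge1/t+1/2$ for $t>0$, we also have $1/\Delta^+\ge1/\Delta+1/(2K)$ as long as the errors are positive. Each cycle contains two minimizations, and (3.2) follows.

For (3.3), the inequality $-\ln(1-\lambda)\ge2\lambda/(2-\lambda)$ shows that

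$$
\lambda+(1-\lambda)\ln(1-\lambda)\le\frac{\lambda^2}{2-\lambda}\le\frac{\lambda^2}{2\sqrt{1-\lambda}}.
$$

Also $(1-\lambda)Y^2+Z^2\ge2\sqrt{1-\lambda}\,YZ$. Hence the last two terms of (3.1) have a nonpositive sum for $\lambda=2\sigma/(M+2\sigma)$, and $\Delta^+\le(1-\lambda)\Delta$. ∎

*Remark* 3.1. When $L_1=L_2=L$ we may take $M=L$, and (3.2) already improves the sublinear estimates of [2, 5] by an asymptotic factor of four. In general $M(f)$ can be arbitrarily smaller than $\min\{L_1,L_2\}$. It can also be larger, so the two kinds of estimate complement each other.

*Example* 3.1. Let $f(y;z)=\frac M2(y-z)^2+\frac\sigma2(y^2+z^2)$ on $\mathbb R^2$, and start at a point where $z$ is optimal. Then $\Delta_k=(1+\sigma/M)^{-4k}\Delta_0$, so the rate in (3.3) is exact to first order in $\sigma/M$. Here $R^2=2\Delta_0/\sigma$, and the choice $\sigma=M/(4k)$ gives $\Delta_k\ge MR^2/(8ek)$. Thus (3.2) is exact up to an absolute constant.

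## 4. Convergence analysis for any number of blocks.

With three or more blocks, a step can be long while hardly decreasing $f$, and such a step can spoil the optimality of the other blocks. We need to know how quickly this effect accumulates.

**4.1. Sublinear rate of convergence.** Fix a cycle $k$ and write

$$
w_i=x_k^i,\qquad s_i=w_i-w_{i-1},\qquad\delta=\Delta_k-\Delta_{k+1},\qquad q=\nu+1 .
$$

Let $\rho>0$ and $\varepsilon\in(0,1]$ satisfy

$$
\max_i\|s_i\|\le\rho,\qquad\delta\le K\varepsilon^q,\qquad\text{where }K=p^2M\rho^2. \tag{4.1}
$$

A *forward* or *backward direction of reach $r\ge1$ at $w_j$* is, respectively, a vector

$$
d=\sum_{l=1}^{r-1}t_ls_{j+l}+U_{j+r}h\quad(j+r\le p)\qquad\text{or}\qquad d=-\sum_{l=1}^{r-1}t_ls_{j+1-l}+U_{j+1-r}h\quad(r\le j),
$$

with $t_l\in[0,1]$ and $\|h\|\le\rho$. For integers $1\le a<b\le q$ define

$$
N(a,b)=\begin{cases}1,&a+b>q,\\ N(a,a+b)+N(b,a+b),&a+b\le q.\end{cases}
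$$

By Lemma 2.2, $N(a,b)$ counts the gaps of $\mathcal F_q$ between two neighbors with denominators $a$ and $b$. Taking $0/1$ and $1/2$, and using $|\mathcal F_q|>p$, we get

$$
N(1,2)=\frac{|\mathcal F_q|-1}2\ge\lceil p/2\rceil. \tag{4.2}
$$

LEMMA 4.1. *Let $1\le a<b\le q$, and let $d$ be a direction of reach $r\le N(a,b)$ at $w_j$. Then*

$$
f(w_j+\lambda d)\ge f(w_j)-4^{q-b}K(\varepsilon^b+\lambda\varepsilon^a)\quad\text{for all }\lambda\in[0,1]. \tag{4.3}
$$

*Proof.* We use induction on $r$, for all pairs $(a,b)$ at once. If $r=1$, then $d$ lies in the block minimized just before or just after $w_j$. Hence $f(w_j+\lambda d)\ge f(w_j)-\delta$, and $\delta\le K\varepsilon^b$.

Let $r\ge2$. Then $a+b\le q$, and we can write $r=r_1+r_2$ with

$$
1\le r_1\le N(b,a+b),\qquad1\le r_2\le N(a,a+b).
$$

If $d$ is a forward direction, put

$$
w=w_{j+r_1},\qquad d_1=-\sum_{l=1}^{r_1}(1-\lambda t_l)s_{j+l},\qquad d_2=d-\sum_{l=1}^{r_1}t_ls_{j+l}.
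$$

If $d$ is a backward direction, put $w=w_{j-r_1}$ and replace $s_{j+l}$ by $-s_{j+1-l}$ in these formulas. In both cases $w_j+\lambda d=w+d_1+\lambda d_2$. The vectors $d_1$ and $d_2$ are directions of reach $r_1$ and $r_2$ at $w$, one forward and one backward, so they occupy different blocks.

Let $\mu=\varepsilon^a$ and $C=4^{q-a-b}\ge1$. Convexity and (2.2) give

$$
\begin{aligned}
\mu\big[f(w+d_1+\lambda d_2)-f(w)\big]&\ge f(w+\mu d_1+\mu\lambda d_2)-f(w)\\
&\ge\big[f(w+\mu d_1)-f(w)\big]+\big[f(w+\mu\lambda d_2)-f(w)\big]-K\mu^2\lambda .
\end{aligned}
$$

By the induction hypothesis for $(b,a+b)$, the first bracket is at least $-2CK\varepsilon^{a+b}$. By the hypothesis for $(a,a+b)$, the second is at least $-CK(\varepsilon^{a+b}+\mu\lambda\varepsilon^a)$. Divide by $\mu$ and use $f(w)\ge f(w_j)-\delta$ to obtain

$$
f(w_j+\lambda d)\ge f(w_j)-K\big[(3C+1)\varepsilon^b+(C+1)\lambda\varepsilon^a\big].
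$$

Since $3C+1\le4C\le4^{q-b}$, this proves (4.3). ∎

By (4.2), Lemma 4.1 covers every block when applied in the middle of the cycle.

LEMMA 4.2. *Under* (4.1), *with $w=w_{\lceil p/2\rceil}$ and $x^*\in X^*$,*

$$
\Delta_{k+1}\le4^\nu p^3M\,\varepsilon\rho\,\max\{\varepsilon\rho,\|w-x^*\|\}. \tag{4.4}
$$

*Proof.* For every $i$ and $\|h\|\le\rho$, the vector $U_ih$ is a direction at $w$ of reach at most $\lceil p/2\rceil$, with all $t_l=0$. Lemma 4.1 with $(a,b)=(1,2)$ and $\lambda=\varepsilon$ gives $f(w+\varepsilon U_ih)\ge f(w)-\frac124^\nu K\varepsilon^2$. By (2.3),

$$
f(w+u)\ge f(w)-4^\nu pK\varepsilon^2\quad\text{whenever }\|u\|\le\varepsilon\rho .
$$

Take $u=t(x^*-w)$ with $t=\varepsilon\rho/\max\{\varepsilon\rho,\|w-x^*\|\}$. Convexity gives $f(w+u)\le f(w)-t(f(w)-f^*)$, and $\Delta_{k+1}\le f(w)-f^*$. ∎

THEOREM 4.3 (sublinear rate of convergence). *For every $p\ge2$,*

$$
f(x_k)-f^*\le4^{\nu+2}p^3MR^2\Big(\frac{2p}k\Big)^{1/\nu},\qquad k=1,2,\dots. \tag{4.5}
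$$

*Proof.* Block $i$ is optimal at $w_i$, and $w_p-w_i$ vanishes in that block. So (2.2) gives

$$
f(w_p+U_ih)\ge f(w_p)-2\sqrt p\,MR\|h\|.
$$

Applying (2.3) with $u=x^*-w_p$, we get $\Delta_{k+1}\le3pMR^2$.

Put $A=4^{\nu+1}p^3MR^2$ and $e_k=\Delta_k/A$, so that $e_{k+1}\le1$. Take $\rho=2R$ and let $\gamma=K/A=1/(4^\nu p)$. We claim that

$$
e_k-e_{k+1}\ge\gamma e_{k+1}^{\nu+1}. \tag{4.6}
$$

If $\delta>K$, this follows from $e_{k+1}\le1$. Otherwise (4.4) gives $e_{k+1}\le\varepsilon$ for every $\varepsilon\in(0,1]$ with $\varepsilon^{\nu+1}\ge\delta/K$, which again yields (4.6).

While the errors are positive, (4.6) implies $e_k^\nu\ge e_{k+1}^\nu(1+\gamma e_{k+1}^\nu)$. Therefore

$$
e_{k+1}^{-\nu}-e_k^{-\nu}\ge\frac\gamma{1+\gamma e_{k+1}^\nu}\ge\frac\gamma2 .
$$

Summation gives $e_k\le(2/(\gamma k))^{1/\nu}$, which is (4.5). ∎

**4.2. Strongly convex functions.** Strong convexity limits the length of a step with a given decrease, and this changes the exponent. Since $M$ can always be increased, we assume $M\ge\sigma$.

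THEOREM 4.4 (linear rate of convergence). *If $f$ is strongly convex with parameter $\sigma\in(0,M]$, then*

$$
f(x_k)-f^*\le\Big(1-\frac{(\sigma/M)^{2\nu/(\nu+1)}}{9\cdot16^\nu p^6}\Big)^k(f(x_0)-f^*),\qquad k=0,1,\dots. \tag{4.7}
$$

*Proof.* Exact minimization gives $\sigma\|s_i\|^2/2\le\delta$. If $\delta=0$, then letting $\rho\downarrow0$ in (4.4) shows that $\Delta_{k+1}=0$. Otherwise (4.1) holds with $\rho=\sqrt{2\delta/\sigma}$ and $\varepsilon=(\sigma/M)^{1/(\nu+1)}$. Both terms of the maximum in (4.4) are at most $\sqrt{2\Delta_k/\sigma}$. Since $\delta\le\sqrt{\delta\Delta_k}$,

$$
\Delta_k=\Delta_{k+1}+\delta\le3\cdot4^\nu p^3\varepsilon^{-\nu}\sqrt{\delta\Delta_k}.
$$

Hence $\delta\ge\varepsilon^{2\nu}\Delta_k/(9\cdot16^\nu p^6)$. ∎

**4.3. Comparison to random selection of the blocks.** Suppose instead that each step minimizes exactly over a block drawn uniformly and independently. The usual analysis of randomized methods [10, 12] applies, with (2.3) in place of the descent lemma.

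PROPOSITION 4.5. *After $pk$ random block minimizations, the expected error is at most $2\max\{\Delta_0,pMR^2\}/(k+2)$.*

*Proof.* Let $x$ be the current point, $u=x^*-x$, and $\lambda\in[0,1]$. By (2.3) and convexity,

$$
\sum_i\big(f(x+\lambda U_iu(i))-f(x)\big)\le-\lambda(f(x)-f^*)+\frac p2MR^2\lambda^2 .
$$

So the expected errors satisfy $e_{t+1}\le(1-\lambda/p)e_t+MR^2\lambda^2/2$. With $\lambda=2p/(t+2p)$, induction gives $e_t\le2p\max\{\Delta_0,pMR^2\}/(t+2p)$. ∎

For smooth problems, the cyclic and the random order are known to differ by factors polynomial in $p$ [14]. The next section shows that under (2.1) they differ in the power of $k$.

## 5. Tightness of the rates.

We construct functions on which every step of the method is long and almost level. Trajectories with long steps occur in Powell's nonconvex example [11] and in the convex counterexamples of Bolte and Pauwels [4]. The difficulty here is to keep the coupling bounded. In this section, *smooth* means infinitely differentiable with bounded Hessian.

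**5.1. Smoothing a maximum of affine functions.** We use two standard devices, the Moreau envelope and the regularized maximum. Fix an even smooth convex function $\chi$ with $\chi''\le1$ and $\chi(t)=|t|/2$ for $|t|\ge1$. For $\tau>0$ put

$$
S_\tau(g,h)=\frac{g+h}2+\tau\chi\Big(\frac{g-h}\tau\Big).
$$

This function is convex and nondecreasing in both arguments. It lies between $\max\{g,h\}$ and $\max\{g,h\}+\tau/2$, and equals $\max\{g,h\}$ when $|g-h|\ge\tau$. For smooth functions $g$ and $h$, its gradient is $\omega\nabla g+(1-\omega)\nabla h$ with some $\omega=\omega(x)\in[0,1]$, and its Hessian is

$$
\omega\nabla^2g+(1-\omega)\nabla^2h+\frac{\chi''}\tau(\nabla g-\nabla h)(\nabla g-\nabla h)^T. \tag{5.1}
$$

Let $\mathcal A$ be a finite indexed family of affine functions. We write $\max\mathcal A$ for their pointwise maximum and $\operatorname{conv}\nabla\mathcal A$ for the convex hull of their gradients. A member $A$ is *$t$-active at $x$* if $A(x)\ge\max\mathcal A(x)-t$.

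The next lemma joins smooth approximations of overlapping subfamilies. The kinks between them are hidden under an additional convex function.

LEMMA 5.1. *Let $\mathcal A$ be the union of nonempty subfamilies $\mathcal A_0,\dots,\mathcal A_N$, where each member belongs to $\mathcal A_v$ for an interval of indices $v$. Let $\omega_i>0$ satisfy $\|U_i^T(\nabla A-\nabla A')\|\le\omega_i$ for all $A,A'\in\mathcal A$, and put $\Omega=\max_{i\ne l}\omega_i\omega_l$. Let $\tau>0$, and let $G_0,\dots,G_N$ be smooth convex functions with gradients in $\operatorname{conv}\nabla\mathcal A$ such that*

(a) $\max\mathcal A_v\le G_v\le\max\mathcal A_v+\tau$;

(b) *$G_v(x)=\max_{v'}G_{v'}(x)$ whenever all members of $\mathcal A$ that are $2\tau$-active at $x$ lie in $\mathcal A_v$.*

*Then there is a smooth convex function $G$ with gradients in $\operatorname{conv}\nabla\mathcal A$ such that*

(i) $\max\mathcal A\le G\le\max\mathcal A+7\tau$;

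(ii) *$G=G_v$ near every point at which all $14\tau$-active members lie in $\mathcal A_v$;*

(iii) $M(G)\le\max_vM(G_v)+(p+1)\Omega/\tau$.

*Proof.* Put $\bar A=\max\mathcal A$ and $F=\max_vG_v$, so that $\bar A\le F\le\bar A+\tau$. Call two members *separated* if no $\mathcal A_v$ contains both. Pairwise intersecting intervals have a common point, so a set of members with no separated pair lies in a single $\mathcal A_v$. Note also that a member which is not $t$-active at a point is not $t$-active nearby.

If there are no separated pairs, then $F$ is one of the $G_v$, and $G=F$ has the required properties. Otherwise let $T$ be the maximum of $(A+A')/2$ over all separated pairs. Fix a member $A_0$ and consider the Moreau envelope

$$
T_1(x)=A_0(x)+\min_u\Big\{(T-A_0)(x+u)+\frac p{2\tau}\sum_i\omega_i^2\|u(i)\|^2\Big\}.
$$

It is convex, has gradients in $\operatorname{conv}\nabla\mathcal A$, and satisfies $T-\tau/2\le T_1\le T$. Convolve $T_1+\tau/2$ with a symmetric mollifier of sufficiently small support. The result is a smooth convex function $\tilde T$ with gradients in the same set and with $T\le\tilde T\le T+\tau$. Its Hessian lies between zero and the block diagonal matrix with blocks $(p\omega_i^2/\tau)I$. Hence $M(\tilde T)\le p\Omega/\tau$.

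Define the convex function

$$
G=S_\tau(F,\tilde T+5\tau).
$$

Property (i) follows from $T\le\bar A$. Next, the following two open sets cover the space.

- On $\{T>\bar A-3\tau\}$ we have $\tilde T+5\tau>F+\tau$, so $G=\tilde T+5\tau$.
- At a point of $\{T<\bar A-2\tau\}$, no two $2\tau$-active members are separated. They all lie in one $\mathcal A_v$, and by (b) we have $F=G_v$ near that point.

Thus $G$ is smooth, its gradients lie in $\operatorname{conv}\nabla\mathcal A$, and (5.1) gives (iii).

Finally, near a point as in (ii), every separated pair contains a member that is not $14\tau$-active. There $T<\bar A-7\tau$, so $\tilde T+5\tau<F-\tau$, and $G=F=G_v$. ∎

A *$t$-smoothing* of $\mathcal A$ is a smooth convex function $G$ with gradients in $\operatorname{conv}\nabla\mathcal A$ such that $\max\mathcal A\le G\le\max\mathcal A+t$, and $G(x)=A(x)$ whenever $A$ is the only $t$-active member at $x$. It is then a $t'$-smoothing for every $t'\ge t$.

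**5.2. The construction.** Let $\nu\ge2$ and $p=|\mathcal F_\nu|=2m+1$. Constants in $O(\cdot)$ depend only on $p$, and $\varepsilon>0$ is sufficiently small in terms of $p$. Put

$$
\delta=\varepsilon^{\nu+1},\qquad\theta=28mp\,\varepsilon^\nu .
$$

We treat the convex case ($\beta=0$) and the strongly convex case ($\beta=1$) together. Let $N$ be a positive integer with

$$
N\le\frac{\varepsilon^{-\nu}}{28m}\quad\text{if }\beta=0,\qquad N\le\varepsilon^{-2\nu}\quad\text{if }\beta=1. \tag{5.2}
$$

The variables are $\xi_l$ and $\zeta_l$ for $-2p\le l\le N+p$. Both belong to block $l$, where block numbers are read modulo $p$. For $-p\le s\le N+p$ define the point $w_s$ by

$$
\xi_l=1\ \text{ for }s-p<l\le s,\qquad\zeta_l=\beta\ \text{ for }l\le s,
$$

with all other coordinates zero. The method will visit $w_0,w_1,\dots,w_N$. The points $w_{s-1}$ and $w_s$ differ in at most three coordinates, all in block $s$. Since all coordinates are 0 or 1, we have $\|w_r-w_s\|^2\le3|r-s|$.

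Define the affine functions

$$
\ell_l(x)=\xi_l-1-\beta\theta\sum_{j\ge1}\zeta_{l+jp},\qquad Q_s(x)=\delta\big(\|x-w_s\|^2-\|x\|^2-4s\big),\qquad E_s=Q_{s+1}-Q_s,
$$

where the sum runs over existing variables. The function $\ell_l$ depends only on block $l$, and $\|\nabla\ell_l\|=O(1)$ by (5.2). Moreover,

$$
\ell_l(w_r)=\begin{cases}-1,&l>r,\\0,&r-p<l\le r,\\-1-\beta\theta\lfloor(r-l)/p\rfloor,&l\le r-p.\end{cases} \tag{5.3}
$$

The function $E_s$ depends only on block $s+1$, and

$$
\|\nabla E_s\|=O(\delta),\qquad E_s(w_s)\le-\delta,\qquad E_s(w_r)=O(\delta)\ \text{ for all }r. \tag{5.4}
$$

Let $q_0=1,q_1,\dots,q_m=2$ be the denominators of the terms of $\mathcal F_\nu$ in $[0,1/2]$, in order. Put

$$
W=\sum_{j=0}^{m-1}(\varepsilon^{q_j}+\varepsilon^{q_{j+1}}),\qquad P_s=W\sum_{l=s-2m}^{s-1}\ell_l+2mQ_s .
$$

Note that $\varepsilon\le W=O(\varepsilon)$, and that the sum in $P_s$ does not involve block $s$.

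We seek a convex function of bounded coupling that equals $P_s$ near $w_s$. Rounding the kink between $P_s$ and $P_{s+1}$ directly would give coupling of order $\varepsilon^2/\delta$. We therefore split $P_{s+1}-P_s$ into $2m$ parts. Each part has slopes in two blocks, and the product of these slopes is $O(\delta)$.

A *chain* is a pair $c=(a,\pm)$ with $1-m\le a\le N$, and we write $a=a_c$. For $a\le j\le a+m$, its weight $D_{c,j}$ is $\varepsilon^{q_{j-a}}$ if the sign is $+$, and $\varepsilon^{q_{a+m-j}}$ if it is $-$. Thus every position $j$ of a chain carries a fraction of $\mathcal F_\nu$, and both end weights are at least $\varepsilon^2$. Define

$$
\kappa_{c,s}=D_{c,s}\,\ell_s-D_{c,s+1}\,\ell_{s-2m}+E_s\quad(a\le s<a+m),\qquad B_{c,j}=\sum_{a\le s<\min\{j,\,a+m\}}\kappa_{c,s}\quad(j\in\mathbb Z).
$$

Since $s-2m=s+1-p$, the gradient of $\kappa_{c,s}$ is $O(D_{c,s})$ in block $s$, is $O(D_{c,s+1})$ in block $s+1$, and vanishes elsewhere.

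For $0\le s\le N$, let $I_s$ be the set of the $2m$ chains with $a_c\le s<a_c+m$. Over $c\in I_s$, both $D_{c,s}$ and $D_{c,s+1}$ sum to $W$. Hence

$$
P_{s+1}-P_s=\sum_{c\in I_s}\kappa_{c,s}=\sum_c(B_{c,s+1}-B_{c,s}). \tag{5.5}
$$

We first smooth each chain separately. This is where the Farey sequence is used.

LEMMA 5.2. *For every chain $c$, the family $\{B_{c,j}:a_c\le j\le a_c+m\}$ has an $\varepsilon^3$-smoothing $\Gamma_c$ such that $M(\Gamma_c)=O(1)$, and $\Gamma_c=B_{c,r}$ near $w_r$ for $a_c\le r<a_c+m$.*

*Proof.* We omit the index $c$. For $a\le r,s<a+m$, relations (5.3) and (5.4) give

$$
\kappa_s(w_r)\ge D_{s+1}-O(\delta)\ \ (s<r),\qquad\kappa_r(w_r)\le-\delta,\qquad\kappa_s(w_r)\le-D_s+O(\delta)\ \ (s>r). \tag{5.6}
$$

Let $i<j$ be positions whose fractions are neighbors. We show by induction on $j-i$ that $\{B_i,\dots,B_j\}$ has a $\max\{\delta,D_iD_j\}$-smoothing $\Gamma_{ij}$ with $M(\Gamma_{ij})=O(1)$, which equals $B_r$ near $w_r$ for $i\le r<j$. The lemma is the case $i=a$, $j=a+m$.

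If $j=i+1$, the two fractions are consecutive in $\mathcal F_\nu$, so $D_iD_j\le\delta$. Take $\Gamma_{ij}=S_{\delta/2}(B_i,B_j)$. By (5.1), its coupling is $O(D_iD_j/\delta)=O(1)$. By (5.6), it equals $B_i$ near $w_i$.

If $j>i+1$, let $h$ be the position of the mediant. By Lemma 2.2, $D_h=D_iD_j$, and all weights strictly between $i$ and $j$ are at most $D_h$. Put $\tau=D_h/30$. The numbers $\delta$, $D_iD_h$ and $D_hD_j$ are at most $\varepsilon D_h$, so $\Gamma_{ih}$ and $\Gamma_{hj}$ are $\tau$-smoothings. We apply Lemma 5.1 to

$$
\mathcal A_0=\{B_i,\dots,B_h\},\quad\mathcal A_1=\{B_h,\dots,B_j\},\qquad G_0=\Gamma_{ih},\quad G_1=\Gamma_{hj}.
$$

To check (b), suppose that all members $2\tau$-active at $x$ lie in $\mathcal A_0$; the other case is symmetric. Then $G_0(x)\ge\max\mathcal A(x)$. If $\max\mathcal A_1(x)<\max\mathcal A(x)-\tau$, we get $G_1(x)<G_0(x)$. Otherwise every $\tau$-active member of $\mathcal A_1$ is $2\tau$-active in $\mathcal A$, and so must be $B_h$. In that case $G_1(x)=B_h(x)\le G_0(x)$.

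Let $\Gamma_{ij}$ be the resulting function. By (i) and (ii) it is a $14\tau$-smoothing, and $14\tau<D_h/2$. The positions of a chain lie in distinct blocks. We may therefore take $\omega_i=O(D_i)$, $\omega_j=O(D_j)$, and $O(D_h)$ for all other blocks. Then $\Omega=O(D_h)$, and (iii) gives $M(\Gamma_{ij})=O(1)$, as the induction has at most $m$ levels.

If $i\le r<h$, summing (5.6) shows that $B_{j'}(w_r)\le B_r(w_r)-D_h+O(\delta)$ for $h<j'\le j$. By (ii), $\Gamma_{ij}=\Gamma_{ih}=B_r$ near $w_r$. If $h\le r<j$, the same estimate holds for $i\le j'<h$, and $\Gamma_{ij}=\Gamma_{hj}=B_r$ near $w_r$. ∎

One more application of Lemma 5.1 joins the chains.

LEMMA 5.3. *There is a smooth convex function $G$ with $M(G)=O(1)$ and $\|\nabla G\|=O(\varepsilon)$ that equals $P_r$ near $w_r$ for $r=0,\dots,N$.*

*Proof.* A *configuration* $J=(j_c)$ assigns to each chain an integer $j_c\in[a_c,a_c+m]$. Its affine function is

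$$
A_J=P_v+\sum_c(B_{c,j_c}-B_{c,v}),
$$

which by (5.5) does not depend on $v\in\{0,\dots,N\}$. Let $\mathcal A_v$ be the family indexed by the configurations with

$$
j_c=a_c\ \text{ whenever }a_c>v,\qquad j_c=a_c+m\ \text{ whenever }a_c+m\le v .
$$

The entries with $c\in I_v$ are free. Each configuration belongs to $\mathcal A_v$ for an interval of indices $v$. Put

$$
\mathcal A=\bigcup_{v=0}^N\mathcal A_v,\qquad G_v=P_v+\sum_{c\in I_v}(\Gamma_c-B_{c,v}),\qquad\tau=\varepsilon^2/30 .
$$

*Step* 1: *the form of $A_J$.* Let $J\in\mathcal A_v$. We obtain $A_J$ from $P_v$ by adding some of the $\kappa_{c,s}$ with $v\le s<v+m$ and subtracting some with $v-m<s<v$. In $P_v$, the coefficient of $\ell_l$ is $W$ for $v-2m\le l<v$ and zero otherwise.

- The added terms raise the coefficients with $v\le l<v+m$ and lower those with $v-2m\le l<v-m$.
- The subtracted terms lower the coefficients with $v-m<l<v$ and raise those with $v-3m<l<v-2m$.

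These four ranges are disjoint and omit $v-m$. No coefficient changes by more than $W$. Therefore

$$
A_J=\sum_{v-3m<l<v+m}b_l\ell_l+2mQ_v+E,\qquad0\le b_l\le W,\qquad b_{v-m}=W, \tag{5.7}
$$

where $E$ is a sum of at most $2m^2$ terms $\pm E_s$. By (5.2), $\|\nabla Q_v\|=2\delta\|w_v\|=O(\varepsilon)$. Hence $\|\nabla A_J\|=O(\varepsilon)$.

*Step* 2: *the hypotheses of Lemma* 5.1. Condition (a) and the condition on the gradients follow from Lemma 5.2, since $2m\varepsilon^3\le\tau$. For (b), suppose that all members $2\tau$-active at $x$ lie in $\mathcal A_v$, and consider any $v'$. If $\max\mathcal A_{v'}(x)<\max\mathcal A(x)-\tau$, then $G_{v'}(x)<G_v(x)$.

Otherwise let $J$ maximize $A_J(x)$ over $\mathcal A_{v'}$. Then $J\in\mathcal A_v$. Let $c\in I_{v'}\setminus I_v$. If this chain had an $\varepsilon^3$-active index other than $j_c$, substituting it in $J$ would give a $2\tau$-active member outside $\mathcal A_v$. Hence $\Gamma_c(x)=B_{c,j_c}(x)$. Since $\Gamma_c\ge B_{c,j_c}$ for every chain, at $x$ we have

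$$
G_{v'}=A_J+\sum_{c\in I_{v'}\cap I_v}(\Gamma_c-B_{c,j_c})\le A_J+\sum_{c\in I_v}(\Gamma_c-B_{c,j_c})=G_v .
$$

Lemma 5.1 now provides $G$. By Step 1 we may take $\Omega=O(\varepsilon^2)$, so $M(G)=O(1)$ and $\|\nabla G\|=O(\varepsilon)$.

*Step* 3: *the values near $w_r$.* By Lemma 5.2, $G_r=P_r$ near $w_r$, and $P_r$ is a member of $\mathcal A_r$. In view of (ii), it suffices to prove

$$
A_J(w_r)\le P_r(w_r)-\varepsilon^2/2\quad\text{for }J\in\mathcal A_v\setminus\mathcal A_r. \tag{5.8}
$$

We have $Q_v(w_r)-Q_r(w_r)\le\delta(3|r-v|+4(r-v))$. By (5.4) and (5.7),

$$
A_J(w_r)-P_r(w_r)\le\sum_lb_l\ell_l(w_r)+14m\delta\max\{r-v,0\}+O(\delta), \tag{5.9}
$$

and every term of the sum is nonpositive.

Suppose first that $|r-v|>m$, and keep only the term $l=v-m$. If $r<v-m$, it equals $-W$. If $r>v+m$, then by (5.3) it is at most

$$
-W\Big(1+\frac{\beta\theta(r-v)}{2p}\Big)\le-\varepsilon-14m\beta\delta(r-v).
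$$

When $\beta=0$, condition (5.2) gives $14m\delta(r-v)\le\varepsilon/2$. In all these cases the right side of (5.9) is at most $-\varepsilon/2+O(\delta)$, and (5.8) follows.

Now let $|r-v|\le m$. Since $\delta\le\varepsilon^3$, it is enough to find $l$ with $b_l\ge\varepsilon^2$ and $\ell_l(w_r)\le-1$. As $J\notin\mathcal A_r$, one of two cases occurs.

- Some chain has $a_c>r$ and $j_c>a_c$. Since $J\in\mathcal A_v$, the index $l=a_c$ satisfies $v-m<l\le v$. In Step 1, the term $\kappa_{c,l}$ is added if $l=v$, and is not subtracted if $l<v$. Hence $b_l\ge D_{c,a_c}\ge\varepsilon^2$, and $l>r$.
- Some chain has $a_c+m\le r$ and $j_c<a_c+m$. Since $J\in\mathcal A_v$, the index $s=a_c+m-1$ satisfies $v\le s<v+m$. The term $\kappa_{c,s}$ is not added. Hence $l=s-2m$ has $b_l\ge D_{c,a_c+m}\ge\varepsilon^2$, and $l\le r-p$.

In both cases $\ell_l(w_r)\le-1$ by (5.3). This proves (5.8). ∎

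**5.3. The lower bounds.** We can now show that neither exponent in section 4 can be improved.

THEOREM 5.4 (tightness of the rates). *For every $p\ge2$ there is a constant $c_p>0$ with the following properties.*

(a) *For every $k\ge1$ and $M,\bar R>0$, there are a smooth strongly convex function $f$ of $p$ blocks with coupling constant $M$ and a point $x_0$ with $R(x_0)\le\bar R$ such that*

$$
f(x_k)-f^*\ge c_pM\bar R^2k^{-1/\nu}.
$$

(b) *For every $M\ge\sigma>0$, there are a smooth $\sigma$-strongly convex function $f$ of $p$ blocks with coupling constant $M$ and a nonoptimal point $x_0$ such that*

$$
f(x_k)-f^*\ge\tfrac12(f(x_0)-f^*)\quad\text{for all }k\le c_p(M/\sigma)^{2\nu/(\nu+1)} .
$$

*Proof.* For $p=2$, both statements follow from Example 3.1. Let $\nu\ge2$. We may assume $p=|\mathcal F_\nu|$, since any further block can be a scalar that starts at zero and contributes its square to $f$.

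Take $G$ from Lemma 5.3, let $\psi(h)=S_{1/4}(0,\sqrt{1+\|h\|^2}-2)$, and define

$$
f(x)=G(x)+2m\delta\|x\|^2+(1-\beta)\sum_{i=1}^p\psi(x(i)).
$$

This function is smooth and $4m\delta$-strongly convex. The added terms are separable, so $M(f)\le C$ for a constant $C$ depending only on $p$. When $\beta=0$, each block of $w_r$ has norm one, and $\psi$ vanishes near such vectors. Thus, for $0\le r\le N$ and $x$ near $w_r$,

$$
f(x)=W\sum_{l=r-2m}^{r-1}\ell_l(x)+2m\delta\big(\|x-w_r\|^2-4r\big).
$$

The gradient in block $r$ vanishes at $w_r$. So $w_r$ is the unique result of minimizing over that block from $w_{r-1}$. With $x_0=w_0$ we obtain

$$
x_k=w_{pk},\qquad f(x_k)=-8mp\,\delta k\qquad\text{for }pk\le N. \tag{5.10}
$$

For (a), the errors are nonincreasing, so it suffices to treat large $k$. Take $\beta=0$, $N=2pk$, and $\varepsilon=(28mN)^{-1/\nu}$. By (5.10),

$$
f(x_k)-f^*\ge f(x_k)-f(x_{2k})=4mN\delta=\varepsilon/7 .
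$$

Since $\psi(h)\ge\|h\|-2$, we have $f(x)\ge\|x\|-O(\varepsilon)\|x\|-O(1)$, while $f(x_0)=0$. Hence $R(x_0)=O(1)$. Rescaling the argument and the values of $f$ gives (a).

For (b) it suffices to treat large $M/\sigma$, since otherwise a small $c_p$ leaves only $k=0$. Take $\beta=1$, determine $\varepsilon$ by $\delta=C\sigma/M$, and let $N=\lfloor\varepsilon^{-2\nu}\rfloor$. Then $(M/C)f$ has coupling constant $M$ and is $\sigma$-strongly convex. For $2pk\le N$, (5.10) gives

$$
f(x_0)-f(x_k)=f(x_k)-f(x_{2k})\le f(x_k)-f^*.
$$

This is the required inequality, and $N$ is of order $(M/\sigma)^{2\nu/(\nu+1)}$. ∎

*Remark* 5.1. The function in part (a) depends on $k$ and has $O(k)$ variables. Some dependence on $k$ is unavoidable for smooth examples, because a fixed function with a Lipschitz gradient obeys the $O(1/k)$ estimate of [8]. Theorem 5.4 shows that, for $p\ge3$, the constant in such an estimate cannot be bounded in terms of $p$, $M$ and $R$.

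## 6. Concluding remarks.

A bound on the interaction between blocks is enough to give the alternating minimization method a polynomial rate. For two blocks the rate is $O(1/k)$, so neither block Lipschitz constant in [2] is needed. For $p$ blocks the worst-case error is of exact order $MR^2k^{-1/\nu}$. Under strong convexity, the worst-case number of cycles needed to halve the error is of exact order $(M/\sigma)^{2\nu/(\nu+1)}$. The Farey sequence appears in the upper and lower bounds for the same reason: slopes of orders $\varepsilon^a$ and $\varepsilon^b$ in different blocks interact at the scale $\varepsilon^{a+b}$ of function values.

Several questions remain. We have not determined the best dependence of the constants on $p$. Our examples use blocks whose dimension grows with $k$, and faster rates may hold for scalar blocks. Finally, Theorems 4.3 and 4.4 treat one cycle at a time and so remain true when the order changes between cycles. We do not know the exact rate when each cycle uses a fresh random permutation.
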